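# A One-Count Proof of the Performance Bounds for Pairwise Entity Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Barnes, Miller and Dubrawski bound the pairwise precision of an entity resolution system by a formula involving the validation precision, two class balances, and the fraction of output pairs that match directly. We show that their bound equals the validation recall times the ratio of true pairs to output pairs. In this form it follows from a single count, with no correction for class balance. The same count gives their recall and $F_1$ bounds and identifies their optimal merge function. We also make the expectations in their statement precise, since under one reading the printed formula is false. The simpler form remains valid under that reading.

## 1 Introduction

Entity resolution (ER) groups together the records that describe the same person or object. A pairwise system does this by merging matching records until no matches remain.

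Table 1 gives a small example. A system that matches on phone number outputs two pairs, one of them correct. To find its precision we need not examine how it treats different people. It recovers every true pair, there is one true pair, and it outputs two, so its precision is $1\cdot\frac12$.

**Table 1: Four records describing three people**

| Record | Name | Phone | True entity |
|---|---|---|---|
| $r_1$ | Ann Lee | 555-0101 | 1 |
| $r_2$ | A. Lee | 555-0101 | 1 |
| $r_3$ | Bo Park | 555-0199 | 2 |
| $r_4$ | Cy Diaz | 555-0199 | 3 |

This reasoning is enough for the main theorem of Barnes, Miller and Dubrawski [1, Theorem 1]. Their proof first compares the precision of the output with that of the direct matches. It then transfers the latter from the validation set through a change of class balance, a step asserted without calculation. A second argument handles recall. We count the true pairs in the output once and divide.

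The contributions of this paper are:

1. **One count for three bounds.** The precision, recall and $F_1$ bounds are one inequality divided by three different numbers. Its proof uses neither negative pairs nor class rebalancing.
2. **The full theorem.** A one-line identity shows that our precision bound is exactly the published one.
3. **Optimal merge function.** The bounds depend on the merge function only through the number of output pairs, which explains the optimality theorem of [1].

Section 2 reviews earlier work. Sections 3 and 4 prove the bounds and the optimality result. Section 5 returns to Table 1 to show that the bounds are attained and that the meaning of the expectation matters.

## 2 Related Work

The three theorems below are due to [1], and we know of no other proof of the precision bound. We reprove and use their observation that directly matching records end in the same entity.

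The other ingredients are also known. Precision equals recall times the ratio of actual to predicted positives. This fact underlies the criterion of Lee and Liu [3] for positive and unlabeled data, and Binette et al. [4] record it for pairwise ER. The class balance factor in [1] is the usual base-rate correction from Bayes' rule; see Elkan [5] and, for precision, Williams [6]. What we add is that combining these facts collapses the bound of [1].

The match and merge framework is that of Benjelloun et al. [2]. Writing $\approx$ for a match and $\langle\cdot,\cdot\rangle$ for a merge, their ICAR properties are:

1. **Idempotence:** $r\approx r$ and $\langle r,r\rangle=r$.
2. **Commutativity:** if $r\approx s$, then $s\approx r$ and $\langle r,s\rangle=\langle s,r\rangle$.
3. **Associativity:** $\langle r,\langle s,t\rangle\rangle=\langle\langle r,s\rangle,t\rangle$ whenever both sides exist.
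4. **Representativity:** if $\langle r,s\rangle$ exists and $r\approx t$, then $\langle r,s\rangle\approx t$.

These are the standing assumptions of [1]. Section 3 needs only the second and fourth.

## 3 Lower Bounds of Performance

A run starts from the test records and repeatedly replaces two matching records by their merge. It stops when no two current records match. Our notation follows [1].

- $N$: the number of pairs of test records.
- $S$: the test pairs belonging to the same true entity.
- $R$: the test pairs placed in the same entity by the run.
- $T_M$: the test pairs that match directly, before any merge.
- $V,\ V_S,\ V_M$: the validation pairs, those labeled positive, and those that match.
- $C_T$: the test class balance $|S|/N$.
- $C_V$: the probability that a validation pair, chosen uniformly from $V$, is positive. For fixed class counts this is $|V_S|/|V|$.
- $\alpha,\ \beta$: the probabilities that a validation pair matches, given that it is positive or negative, respectively.
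- $Prec(R,S)=|R\cap S|/|R|$ and $Recall(R,S)=|R\cap S|/|S|$.

So that all ratios are defined, we take $S$ and $T_M$ nonempty and $0<C_V<1$. Three conventions, left implicit in [1], need stating.

**Sizes.** In [1], the quantities $|T_M|$, $|R|$ and $C_T$ stand outside the expectations. They and $N$ are therefore constants. The test set may be fixed, or random with these sizes given.

**Shared rates.** The premise of [1] is that the match function behaves alike on validation and test pairs of a given class, while the class balance may differ. We use this only in the form

$$
\mathbb E|T_M\cap S|=\alpha|S|,\qquad \mathbb E|T_M\setminus S|=\beta\,(N-|S|). \tag{1}
$$

No independence among test pairs is needed.

**Validation performance.** The expected validation recall is $\alpha$. The expected validation precision, written $\mathbb E[Prec(V_M,V_S)]$ in [1], is the probability $p$ that a validation pair is positive given that it matches.

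This $p$ is literally the mean of $Prec(V_M,V_S)$ if $|V_M|$ is held constant, as $|T_M|$ is. It is also the mean, given $V_M\ne\emptyset$, if the labeled pairs are i.i.d.: once we know which pairs match, each of them is positive with probability $p$. The same statements hold for recall, with $V_S$ in place of $V_M$. Section 5 treats fixed class counts with $|V_M|$ random.

**Lemma 1.** *The number of true pairs in the output satisfies*

$$
\mathbb E|R\cap S|\ \ge\ \alpha|S|. \tag{2}
$$

*Proof.* Fix a pair in $T_M$ and follow the two current records containing its members. They match at the start. A merge that does not unite them changes at most one of them, so by representativity and commutativity they still match afterwards. Hence the run cannot stop before uniting them. Thus $R\cap S$ contains $T_M\cap S$, whose expected size is $\alpha|S|$. ∎

**Theorem 1** ([1, Theorem 1]). *With $p$ the expected validation precision,*

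$$
\mathbb E[Prec(R,S)]\ \ge\ \frac{\alpha|S|}{|R|}
\ =\ \frac{|T_M|}{|R|}\left(\frac{C_T(1-C_V)\,p}{C_V(1-C_T)+(C_T-C_V)\,p}\right). \tag{3}
$$

The right side is the published bound. Algebra is needed only to recognize it as the middle term.

*Proof.* Divide (2) by $|R|$ to get the inequality.

For the equality, let $z$ be the probability that a validation pair matches. It is positive by (1), since $T_M\neq\emptyset$. Then $p=C_V\alpha/z$ and $1-p=(1-C_V)\beta/z$. With its denominator regrouped, the fraction in parentheses is

$$
\frac{C_T(1-C_V)p}{C_T(1-C_V)p+C_V(1-C_T)(1-p)}
=\frac{C_T\alpha}{C_T\alpha+(1-C_T)\beta}
=\frac{\alpha|S|}{|T_M|}.
$$

The first step cancels $C_V(1-C_V)/z$. The second multiplies through by $N$ and adds the two equations in (1). ∎

Our conventions lose no case covered by the original argument. However $p$ is interpreted, the last step of that argument asserts that the fraction in parentheses is at most $\mathbb E|T_M\cap S|/|T_M|$. This says exactly that the published bound is at most $\mathbb E|T_M\cap S|/|R|$. The proof of Lemma 1 gives the latter bound without any sampling assumption.

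**Theorem 2** ([1, Theorem 2] and the remark following it). *Pairwise recall and $F_1$ satisfy*

$$
\mathbb E[Recall(R,S)]\ \ge\ \alpha,\qquad
\mathbb E[F_1(R,S)]\ \ge\ \frac{2\alpha|S|}{|R|+|S|}. \tag{4}
$$

The $F_1$ bound is the harmonic mean of the precision and recall bounds.

*Proof.* We have $F_1(R,S)=2|R\cap S|/(|R|+|S|)$. Divide (2) by $|S|$ and by $(|R|+|S|)/2$. ∎

## 4 Optimal Merge Function

Fix the test records and a reflexive, symmetric match function $m$ on unmerged records. Neither $\alpha$ nor $S$ depends on how records are merged. All three bounds are therefore largest when $|R|$ is smallest.

**Theorem 3** ([1, Theorem 3]). *Represent records as nonempty sets of original records, and put*

$$
\langle o_1,o_2\rangle=o_1\cup o_2,\qquad
o_1\approx o_2\iff m(r,s)=1\text{ for some }r\in o_1,\ s\in o_2 .
$$

*Among ICAR systems agreeing with $m$ on unmerged records, this one maximizes the bounds (3) and (4).*

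*Proof.* Union is idempotent, commutative and associative. The match relation is reflexive, symmetric, and preserved when either set grows. So the system is ICAR.

By the proof of Lemma 1, every competing system keeps each connected component of the graph with edge set $T_M$ inside one entity. The displayed system only unites sets joined by an edge, so its entities are exactly those components. Its $R$ is thus contained in that of every competitor. ∎

## 5 Example

Run the system of Theorem 3 on Table 1, matching on phone number. Then

$$
S=\{(r_1,r_2)\},\qquad T_M=R=\{(r_1,r_2),(r_3,r_4)\},\qquad C_T=\tfrac16 .
$$

For validation, draw $k$ positive and $k$ negative pairs independently, each distributed as a uniform test pair of its class. Then (1) holds with $\alpha=1$ and $\beta=\frac15$, while $C_V=\frac12$ and $p=\frac56$.

### 5.1 Tightness

The right side of (3) is $p/(5-4p)=\frac12$, which is the true precision. In general, the slack in (2) is $\mathbb E|(R\setminus T_M)\cap S|$. All three bounds are therefore exact whenever every true pair in the output is a direct match.

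### 5.2 The Meaning of the Expectation

One might try to replace $p$ by the mean of the sample precision in this design too. That makes the printed inequality false.

The sample precision is $k/(k+Y)$ with $Y\sim\mathrm{Binomial}(k,\frac15)$. By strict convexity, its mean exceeds $k/(k+k/5)=\frac56$. Since $x/(5-4x)$ is strictly increasing on $[0,1]$, the resulting "lower bound" exceeds the true precision for every $k$. For $k=1$ the mean is $\frac9{10}$, and the inequality would read $\frac12\ge\frac9{14}$.

No proof can cover that reading of the printed formula. Sample recall, however, is unbiased when the class counts are fixed. The inequality in (3) therefore gives

$$
\mathbb E[Prec(R,S)]\ \ge\ \frac{|S|}{|R|}\,\mathbb E[Recall(V_M,V_S)],
$$

with the right-hand expectation taken literally as the mean of the sample recall.

## 6 Conclusions

The bounds of Barnes, Miller and Dubrawski rest on one fact: the output contains every true pair that the match function recognizes directly. Counting those pairs bounds precision, recall and $F_1$ together. The validation class balance, the false positive rate and the number of direct matches all cancel from the published precision formula.

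The practical requirements are unchanged. Validation pairs must be representative of their class, and the number of true pairs $|S|=C_TN$ must be known or estimated. The two forms in (3) agree at the true parameter values, but they can differ when estimates are substituted.
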